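# A SHORT PROOF OF THE CONVERGENCE OF THE RECURSIVE RELATIVE REGRESSION PREDICTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lessak, Mezhoud and Mohdeb stated the pointwise almost complete convergence, with its rate, of a recursive relative regression estimator for independent identically distributed data. We give a short, self-contained proof of both statements under their smoothness, kernel and bandwidth assumptions. It rests on one bound for the weights and one inequality between real numbers. Their assumption on the conditional inverse moments is understood as a bound, as it is in their proof, and only the twelfth moment is needed. An example shows that mere finiteness of these moments would not suffice.

2020 *Mathematics Subject Classification.* Primary 62G08; Secondary 60F15.

*Key words and phrases.* Relative error regression, recursive kernel estimator, almost complete convergence.

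## 1. Introduction

Relative regression predicts a response from a covariate when the error is measured in proportion to the size of the response. Its recursive version is meant for observations that arrive one at a time.

Let $(T_i,Y_i)$, $i\ge1$, be independent copies of a real pair $(T,Y)$, where $T$ has density $f$ and $Y\neq0$ almost surely. Put
$$r_j(u)=E(Y^{-j}\mid T=u),\qquad g_j(u)=r_j(u)f(u).$$
Throughout, $t$ is a fixed point with $g_2(t)>0$. Park and Stefanski (1998) [11] showed that the predictor minimizing the conditional mean squared relative error is
$$r(t)=\frac{g_1(t)}{g_2(t)}.$$
Jones et al. (2008) [8] estimated it by kernel smoothing, and Demongeot et al. (2016) [4] treated functional covariates. Recursive kernel estimators of the ordinary regression were studied by Ahmad and Lin (1976) [1] and by Devroye and Wagner (1980) [5]. Amiri (2010) [2] placed them in a family indexed by $l\in[0,1]$. Slaoui and Khardani (2020) [12] built a recursive relative estimator by stochastic approximation.

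Given a kernel $K$, bandwidths $h_i>0$ and $l\in[0,1]$, the estimator of Lessak, Mezhoud and Mohdeb (2025) [10] is
$$\widehat r_n^{\,l}(t)=\frac{\widehat g_{1,n}}{\widehat g_{2,n}},\qquad
\widehat g_{j,n}=\sum_{i=1}^n w_{ni}\,Y_i^{-j}K\Big(\frac{t-T_i}{h_i}\Big),\qquad
w_{ni}=\frac{h_i^{-l}}{\sum_{k=1}^n h_k^{1-l}}, \tag{1.1}$$
with the convention $0/0=0$. Theorems 2.2 and 2.7 of [10] give its almost complete convergence and the rate.

The only earlier proof of these theorems known to us is that of [10]. It bounds the centered moments of every order and applies Bernstein's inequality in the form given in [6]. It also uses Bochner's theorem and an averaging lemma from [2]. The Bernstein step requires exponential moments, which the assumptions do not provide (Example 3.2). The usual way to handle unbounded responses is to introduce a truncated estimator and study the remainder separately, as Amiri, Crambes and Thiam (2014) [3] do for recursive functional regression.

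Our objective is to prove both theorems without these tools, working directly with uncentered moments of orders two and six. The principle behind our inequality (2.3) is that either one summand is large or an exponential bound applies. It is due to Fuk and Nagaev (1971) [7], and we claim no novelty for it. The Taylor expansion of the bias is classical and also appears in [10]. The contribution is to reduce the whole proof to the two elementary facts (2.1) and (2.3).

Section 2 contains the assumptions, the results and the complete proofs. Section 3 gives two examples about the moment assumption; the proofs do not depend on them.

## 2. Main results

We use the following assumptions, labelled as in [10].

[A1]: $r_{12}$ is bounded near $t$, and $E\big(Y^{-12}\mathbb I_{\{|T-t|\le ah_1\}}\big)<\infty$, with $a$ as in [A3.1].

[A2.1]: $f$, $r_1$ and $r_2$ are continuous at $t$.

[A2.2]: $f$, $r_1$ and $r_2$ are twice differentiable at $t$.

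[A3.1]: $K$ is a bounded probability density vanishing outside an interval $[-a,a]$.

[A3.2]: $\int vK(v)\,dv=0$.

[A4]: $(h_n)$ is nonincreasing, $h_n\to0$ and $nh_n^3\to\infty$.

[A5]: $B:=\sup_n\frac1n\sum_{i=1}^n(h_i/h_n)^3<\infty$.

*Remark 2.1.*

- In [10], [A1] is written $E(|Y|^{-m}\mid T)<\infty$ for all $m\ge1$. The proof there uses it as a bound $E(|Y|^{-m}\mid T)\le C_m$, and the single case $m=12$ of this bound implies our [A1]. With finiteness alone, both theorems are false (Example 3.1).
- In [10], [A3.2] is printed with $|v|$ in place of $v$. This is a misprint, since no density satisfies it.
- The other assumptions are those of [10] or weaker. The bandwidths are taken decreasing in the introduction of [10], and $g_2(t)>0$ is implicit in its definition of $r(t)$.

Recall that $Z_n\to0$ almost completely (a.co.) if $\sum_nP(|Z_n|>\varepsilon)<\infty$ for every $\varepsilon>0$. We write $Z_n=O_{a.co.}(u_n)$ if $\sum_nP(|Z_n|>Cu_n)<\infty$ for some $C>0$. Set
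$$\delta_n=\sqrt{\frac{\log n}{nh_n}}.$$
By [A4], $nh_n\ge n^{2/3}$ for large $n$, so $\delta_n\to0$.

**Theorem 2.2** ([10, Theorem 2.2]). *Under* [A1], [A2.1], [A3.1], [A4] *and* [A5],
$$\widehat r_n^{\,l}(t)\longrightarrow r(t)\qquad a.co.$$

*Proof.* For $i,k\le n$ we have $h_i^{-l}\le h_n^{-l}$ and $h_k^{1-l}\ge h_n^{1-l}$. The weights in (1.1) therefore satisfy
$$\sum_{i=1}^n w_{ni}h_i=1,\qquad 0<w_{ni}\le\frac1{nh_n}. \tag{2.1}$$
The parameter $l$ plays no further role. Fix $j\in\{1,2\}$ and write
$$V_i=Y_i^{-j}K\Big(\frac{t-T_i}{h_i}\Big),\qquad\text{so that}\qquad \widehat g_{j,n}=\sum_{i=1}^n w_{ni}V_i.$$
The next two lemmas treat the fluctuation and the mean of this sum.

**Lemma 2.3.** *Under* [A1], [A2.1], [A3.1] *and* [A4],
$$\widehat g_{j,n}-E\widehat g_{j,n}=O_{a.co.}(\delta_n).$$

*Proof.* For $m\in\{2,6\}$ we have $Y^{-jm}\le1+Y^{-12}$, so
$$EV_i^m\le\|K\|_\infty^m\int_{t-ah_i}^{t+ah_i}\big(1+r_{12}(u)\big)f(u)\,du.$$
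By [A1] and [A2.1], the integral is finite for every $i$ and the integrand is bounded near $t$. Hence there is a constant $M$ such that $EV_i^m\le Mh_i$ for all $i$. Then (2.1) gives
$$\sum_{i=1}^nE(w_{ni}V_i)^m\le M(nh_n)^{1-m},\qquad m=2,6. \tag{2.2}$$

For all real numbers $s,x_1,\dots,x_n$,
$$\mathbb I_{\{x_1+\dots+x_n>s\}}\le e^{-s}\prod_{i=1}^n(1+x_i+x_i^2)+\sum_{i=1}^nx_i^6. \tag{2.3}$$
Indeed, every factor $1+x_i+x_i^2$ is positive. If some $|x_i|>1$, the last sum exceeds $1$. Otherwise the exponential series gives $e^{x_i}\le1+x_i+x_i^2$ for every $i$. The first term is then at least $e^{x_1+\dots+x_n-s}$, which dominates the indicator.

For $n\ge2$, apply (2.3) to
$$X_i=\sqrt{nh_n\log n}\;w_{ni}V_i,\qquad s=\sum_{i=1}^nEX_i+(M+2)\log n,$$
and take expectations. Independence, the inequality $1+y\le e^y$ and (2.2) yield
$$\begin{aligned}
P\big(\widehat g_{j,n}-E\widehat g_{j,n}>(M+2)\delta_n\big)
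&\le\exp\Big(-s+\sum_{i=1}^nEX_i+\sum_{i=1}^nEX_i^2\Big)+\sum_{i=1}^nEX_i^6\\
&\le\frac1{n^2}+\frac{M(\log n)^3}{(nh_n)^2}.
\end{aligned}$$
This is summable, because $(nh_n)^2\ge n^{4/3}$ for large $n$. Replacing $X_i$ by $-X_i$ gives the same bound for the other tail. □

**Lemma 2.4.** *Under the assumptions of Theorem 2.2,* $E\widehat g_{j,n}\to g_j(t)$. *If* [A2.2] *and* [A3.2] *also hold, then* $E\widehat g_{j,n}-g_j(t)=O(h_n^2)$.

*Proof.* Each $V_i$ is integrable by (2.2). Conditioning on $T_i$ and changing variables, we get
$$EV_i=h_i\big(g_j(t)+b_i\big),\qquad b_i=\int_{-a}^aK(v)\big(g_j(t-h_iv)-g_j(t)\big)\,dv.$$
Suppose that $\varepsilon,L\ge0$ satisfy $|b_i|\le\varepsilon+Lh_i^2$ for all $i$. Then (2.1) and [A5] give
$$\big|E\widehat g_{j,n}-g_j(t)\big|=\Big|\sum_{i=1}^nw_{ni}h_ib_i\Big|
\le\varepsilon+\frac{L}{nh_n}\sum_{i=1}^nh_i^3\le\varepsilon+LBh_n^2. \tag{2.4}$$

Under [A2.1], $b_i\to0$. For any $\varepsilon>0$, only finitely many $|b_i|$ exceed $\varepsilon$, so a suitable $L$ exists. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the first claim.

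Under [A2.2], $g_j(t-x)-g_j(t)=-xg_j'(t)+O(x^2)$ as $x\to0$. The linear term integrates to zero by [A3.2], so $b_i=O(h_i^2)$. We may then take $\varepsilon=0$, which proves the second claim. □

It remains to divide. Since $g_2(t)>0$, the map $(x,y)\mapsto x/y$ is Lipschitz on a small square $Q$ centered at $(g_1(t),g_2(t))$. By Lemma 2.4, the point $(E\widehat g_{1,n},E\widehat g_{2,n})$ tends to the center of $Q$. By Lemma 2.3, outside events with summable probabilities, $(\widehat g_{1,n},\widehat g_{2,n})$ is within a constant multiple of $\delta_n$ of that point. For large $n$ both points then lie in $Q$, so
$$\widehat r_n^{\,l}(t)-\rho_n=O_{a.co.}(\delta_n),\qquad\text{where }\ \rho_n=\frac{E\widehat g_{1,n}}{E\widehat g_{2,n}}. \tag{2.5}$$
Since $\rho_n\to r(t)$ and $\delta_n\to0$, the theorem follows. □

**Theorem 2.5** ([10, Theorem 2.7]). *Under* [A1], [A2.2], [A3.1], [A3.2], [A4] *and* [A5],
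$$\widehat r_n^{\,l}(t)-r(t)=O(h_n^2)+O_{a.co.}\Big(\sqrt{\frac{\log n}{nh_n}}\Big).$$

*Proof.* As [A2.2] implies [A2.1], relation (2.5) holds. The second claim of Lemma 2.4 and the Lipschitz property on $Q$ give $\rho_n-r(t)=O(h_n^2)$. □

**Corollary 2.6** (compare [10, Corollary 2.5]). *Assume* [A1], [A2.2], [A3.1] *and* [A3.2]. *Let $c>0$, let $h_n=c(\log n/n)^{1/5}$ for $n\ge3$, and let $h_1=h_2=h_3$. Then*
$$\widehat r_n^{\,l}(t)-r(t)=O_{a.co.}\Big(\Big(\frac{\log n}{n}\Big)^{2/5}\Big).$$

*Proof.* These bandwidths satisfy [A4]. They also satisfy $(h_i/h_n)^3\le(n/i)^{3/5}$ for $i\le n$, so [A5] holds with $B\le\int_0^1x^{-3/5}dx=5/2$. Both $h_n^2$ and $\delta_n$ are constant multiples of $(\log n/n)^{2/5}$ for $n\ge3$, and Theorem 2.5 applies. □

*Remark 2.7.* The bound $\varepsilon+Lh_i^2$ in Lemma 2.4 is the device familiar from the proof of Korovkin's theorem [9]. It lets the single estimate (2.4) replace the two bias lemmas of [10] and the averaging lemma on which they rely.

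## 3. Study of two examples

In both examples $t=0$, $l=0$, $T$ is uniform on $(-1,1)$, $K=\frac12\mathbb I_{[-1,1]}$ and $h_n=n^{-1/5}$. The kernel and bandwidth assumptions hold. So does the stronger form of [A5] in [10], since $\frac1n\sum_{i\le n}(h_i/h_n)^q\to(1-q/5)^{-1}$ for every $q\le3$.

**Example 3.1** (finite conditional moments do not suffice). Given $T=u$ with $0<|u|<1$, let
$$Y^{-1}=\begin{cases}1&\text{with probability }1-u^6,\\ 1+u^{-3}&\text{with probability }u^6/2,\\ 1-u^{-3}&\text{with probability }u^6/2.\end{cases}$$
At $u=0$ use the same law as at $u=1/2$. Every conditional inverse moment is finite at every point. Moreover $r_1\equiv1$ and $r_2\equiv2$, so the smoothness assumptions hold and $r(0)=1/2$. On the other hand,
$$\sum_iP(|T_i|\le h_i)=\sum_ih_i=\infty,\qquad
\sum_iP(|T_i|\le h_i,\ Y_i\ne1)=\sum_i\frac{h_i^7}{7}<\infty.$$
By the Borel–Cantelli lemmas, almost surely infinitely many observations contribute to (1.1), and all but finitely many of those have $Y_i=1$. They carry equal weights, so $\widehat r_n^{\,0}(0)\to1\ne r(0)$ almost surely. The same argument applies to the bandwidths of Corollary 2.6.

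**Example 3.2** (bounded conditional moments do not give Bernstein's condition). Let $Y=e^N$, where $N$ is standard normal and independent of $T$. Then $E(Y^{-m}\mid T)=e^{m^2/2}$ for every $m$, and Theorems 2.2 and 2.5 apply. However, $Ee^{\lambda V_i}=\infty$ for every $\lambda>0$. Hence no constants $A,b$ can satisfy $E|V_i-EV_i|^m\le A\,m!\,b^m$ for all $m\ge2$, and Bernstein's inequality does not apply to these summands. This case is covered by the statements of [10] and by the proof above, but not by the argument given in [10].

## 4. Conclusion

Under the assumptions of Section 2, the almost complete convergence of the recursive relative regression estimator and its rate follow from (2.1) and (2.3). The first removes the parameter $l$ and controls both the moments and the bias. The second turns two uncentered moments into a summable deviation bound. The proof uses no external concentration inequality and no truncated estimator, and it needs a bound on one conditional inverse moment instead of all of them.
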